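\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Constrained investment with arbitrary claims]{Optimal Constrained Investment in the Cram\'er--Lundberg Model with Arbitrary Claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An insurer with a Cram\'er--Lundberg surplus minimizes its ruin probability by holding a proportion in $[-b,a]$ of the surplus in a Black--Scholes stock, where $a>0$ and $b\ge0$. The stock return exceeds the interest rate $r\ge0$; a lower return is covered by symmetry. For every claim distribution, we show that the maximal survival probability is a multiple of the unique generalized solution of the Hamilton--Jacobi--Bellman (HJB) equation, and that it is positive exactly when the claims have a logarithmic moment. The solution is classical under an explicit one-sided H\"older condition of order $1/2$ on the claim distribution function, and the constant in this condition is best possible. The optimal feedback can always be realized in the weak sense. For policies based only on the stock and the claims, and under the logarithmic moment condition, there is a threshold $b^*\in[a,\infty]$. If $b\le b^*$, shortselling is useless and an optimal policy exists. For almost every $b>b^*$, and for every $b>b^*$ when claims are exponential, no optimal policy exists.
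\end{abstract}
\maketitle

\section{Introduction}
The choice of an investment policy that makes an insurer's ruin least likely was studied by Browne \cite{B} for a diffusion surplus, and by Hipp and Plum \cite{HP} for a compound Poisson surplus. Schmidli \cite{S} added reinsurance, and Azcue and Muler \cite{AM} ruled out borrowing and shortselling. Belkina, Hipp, Luo and Taksar \cite{BHLT} let the invested proportion range over $[-b,a]$. For claims with a finite mean and a continuous density of full support, they constructed a classical solution of the HJB equation and identified it with the maximal survival probability. They also discovered that the maximizer can jump from the largest long position to the largest short one. Other constraint sets are considered in \cite{EH,E}.

Recently the assumptions on the claims have been weakened for a \emph{fixed} proportion, where the equation is linear. Following Grandits \cite{G}, Promyslov \cite{P} proved that the survival probability is of class $C^2$ whenever the claim distribution function $F$ is continuous and has a moment of some positive order. Antipov and Kabanov \cite{AK} treat L\'evy business processes of bounded variation. These arguments use a diffusion coefficient that is positive on $(0,\infty)$, whereas the controlled equation can degenerate at any surplus level.

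In this paper we solve the problem of \cite{BHLT} with no assumption on $F$. We require only that the stock return $\mu$ differ from the interest rate $r$, as does the construction in \cite{BHLT}, and we state the results for $\mu>r$. The HJB equation has a unique generalized solution $V$ with $V(0)=1$ (Theorem \ref{main}). The maximal survival probability is $V/V(\infty)$, and $V(\infty)<\infty$ if and only if the claim size $Y$ satisfies $E\log(1+Y)<\infty$ (Theorem \ref{ver}). With $c$ the premium rate and $\sigma$ the volatility, $V$ is classical provided that
\begin{equation}\label{C}
D(y):=\limsup_{h\downarrow0}\frac{F(y)-F(y-h)}{\sqrt h}\le
2\,\frac{(\mu-r)(1-F(y))}{\sigma\sqrt{c+ry}}\qquad\text{for all }y>0 .
\end{equation}
This covers all locally square integrable densities, and also singular laws such as Cantor's. The constant $2$ cannot be increased. In particular, unlike in \cite{P}, even absolute continuity of $F$ does not guarantee a classical solution. The set where the equation degenerates always has zero $\frac12$-dimensional Hausdorff measure, and it can have dimension $\frac12$ (Theorem \ref{sharp}).

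We then ask whether the supremum is attained. Theorem 4.1 of \cite{BHLT} presents the maximizing feedback as an optimal policy in the filtration of the stock and the claims. We show that the feedback is always optimal in the weak sense. Under the logarithmic moment condition, however, for almost every $b$ at which shortselling is useful there is no optimal policy at all in that filtration (Theorem \ref{attain}). We leave the exceptional values of $b$ undecided in general. For exponential claims there are none, and non-attainment occurs in Example 5.1 of \cite{BHLT}. For these claims we also prove, for all parameter values, the switching pattern that \cite{BHLT} obtained with the help of numerical computation (Theorem \ref{expo}).

From \cite{BHLT} we take the function $\phi$, the form of the maximizer, and the device of removing small proportions from the control set. Our integral equation is a controlled version of the one in \cite{G,P}. The main new estimate is the one-sided Lipschitz bound \eqref{key}, which holds for all $F$. Near a degenerate point the equation resembles the real Loewner equation driven by $F$, and the inequality behind \eqref{C} is modelled on the sharp H\"older threshold of Lind \cite{L}; see also \cite{MR}. Non-attainment has the same cause as the failure of strong solvability in Tanaka's equation and in Barlow's variant \cite{Ba}. Examples linking equations without strong solutions to control problems appear in \cite{WZ,CR}.

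Section 2 sets up the problem, Section 3 solves the HJB equation, and Section 4 contains the verification. Attainment is studied in Section 5 and exponential claims in Section 6. Section 7 interprets the results. Three longer proofs are placed in appendices.

\section{The Optimization Problem}
Claims $Y_i$ are independent with law $F$ on $(0,\infty)$ and arrive according to an independent Poisson process $N$ of intensity $\lambda$. The stock is driven by a Brownian motion $B$ independent of both. Under a policy $\pi=\{\theta_t\}$ with values in $\U=[-b,a]$, the surplus is
\begin{equation}\label{dyn}
X_t=x+\int_0^t\big[c+rX_s+(\mu-r)\theta_sX_s\big]ds+\sigma\int_0^t\theta_sX_s\,dB_s-\sum_{i=1}^{N(t)}Y_i .
\end{equation}
Throughout we assume
\[
c,\lambda,\sigma,a>0,\qquad r,b\ge0,\qquad m:=\mu-r>0 .
\]
The case $\mu<r$, $b>0$ reduces to this one on replacing $(\theta,B)$ by $(-\theta,-B)$, which interchanges $a$ and $b$. We do not treat $\mu=r$.

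As in \cite{BHLT}, $\Pi$ denotes the set of policies that are predictable for the augmented filtration of $B$ and the claims. A \emph{weak policy} may be predictable for a larger filtration, on any probability space, as long as the future increments of $B$ and the claims are jointly independent of the past. For $x\ge0$ put
\[
\tau=\inf\{t:X_t<0\},\qquad \delta^\pi(x)=P(\tau=\infty),\qquad\delta(x)=\sup_{\pi\in\Pi}\delta^\pi(x).
\]

Write $\bar F=1-F$ and
\[
p(x)=c+rx,\qquad d_\theta(x)=p(x)+m\theta x,\qquad k_\theta(x)=2/(\sigma\theta x)^2 .
\]
For $V(x)=1+\int_0^xv(y)dy$, extended by zero to $x<0$, the HJB equation is
\begin{equation}\label{HJB}
\max_{\theta\in\U}\mathcal L^\theta V=0,\qquad
\mathcal L^\theta V=\tfrac12\sigma^2\theta^2x^2v'+d_\theta v-M,
\end{equation}
where
\begin{equation}\label{M}
M(x)=M[v](x)=\lambda E\big[V(x)-V(x-Y)\big]=\lambda\bar F(x)+\lambda\int_0^xv(y)\bar F(x-y)\,dy .
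\end{equation}
If $v\ge0$ is locally bounded, then $M$ is right-continuous and lower semicontinuous (l.s.c.), and as measures on $(0,\infty)$
\begin{equation}\label{dM}
dM=-\lambda\,dF+\lambda(v-v*dF)\,dx\le\lambda v\,dx .
\end{equation}
Set
\[
I=M-pv,\qquad \phi=\frac{2I}{mxv},\qquad
\kappa=\kappa(b)=\begin{cases}2ab/(b-a),&b>a,\\ \infty,&b\le a,\end{cases}
\]
and note that $\kappa>2a$. Where $v>0$ and $I>0$, equation \eqref{HJB} is equivalent to
\begin{equation}\label{ode}
v'=\min_{\theta\in\U\setminus\{0\}}k_\theta(M-d_\theta v)=\frac{mv}{\sigma^2x}\,g(\phi),
\qquad g(\phi)=\min_{\theta\in\U\setminus\{0\}}\frac{\phi-2\theta}{\theta^2}.
\end{equation}
The best positive $\theta$ is $\min(\phi,a)$ and the best negative one is $-b$. Comparing the two gives $g$ and a minimizer $\theta^*$:
\begin{equation}\label{g}
(g(\phi),\theta^*)=\begin{cases}(-1/\phi,\ \phi),&0<\phi\le a,\\
((\phi-2a)/a^2,\ a),&a\le\phi\le\kappa,\\
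((\phi+2b)/b^2,\ -b),&\phi>\kappa .\end{cases}
\end{equation}
The minimizer is unique, except that $-b$ is a second one when $\phi=\kappa$. The function $g$ is locally Lipschitz and strictly increasing, and $g(2a)=0$. We put $\theta^*=0$ where $\phi=0$, and regard $\theta^*$ as a function of $x$; its value at $x=0$ is immaterial.

\begin{definition}\label{def}
Let $0<K\le\infty$. The function $V=1+\int_0^\cdot v$ is a \emph{solution} on $[0,K)$ if:
\begin{itemize}
\item[(a)] $v$ is positive, right-continuous and locally bounded, $v(0)=\lambda/c$, and on each compact subinterval of $(0,K)$ the function $v(x)-Cx$ is nonincreasing for some $C$;
\item[(b)] $I\ge0$, and $\Sigma=\{x\in(0,K):I(x)=0\}$ is relatively closed and Lebesgue null;
\item[(c)] on $O=(0,K)\setminus\Sigma$, the function $v$ is locally Lipschitz and \eqref{HJB} holds a.e.
\end{itemize}
\end{definition}

The classical solution of \cite{BHLT} is a solution with $\Sigma=\emptyset$. For any solution, $v$, $I$ and $\phi$ are right-continuous and l.s.c., and $dv\le v'dx$. On $O$ we use the version of $v'$ given by \eqref{ode}, which is the right derivative of $v$.

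We will use the following \emph{barrier principle}. Let $u$ be right-continuous and l.s.c.\ on $[x_0,x_1]$, with $u(x_0)\le0$. If $u$ is nonincreasing on every interval where it is positive, then $u\le0$. To see this, consider the left endpoint of a component of $\{u>0\}$.

\section{Existence and regularity of the solution to the HJB equation}
Let $\U_n=\{\theta\in\U:|\theta|\ge a/n\}$ and $\beta=m^2/(c\sigma^2)$. Minimizing a quadratic in $1/(\theta x)$ shows that
\begin{equation}\label{kd}
k_\theta d_\theta\ge\tfrac c2k_\theta-\beta\qquad(\theta\ne0,\ x>0).
\end{equation}

\begin{lemma}\label{approx}
There are locally bounded functions $v_1\ge v_2\ge\dots$ on $[0,\infty)$, locally Lipschitz on $(0,\infty)$, such that, with $M_n=M[v_n]$,
\begin{equation}\label{vn}
v_n'=\min_{\theta\in\U_n}k_\theta(M_n-d_\theta v_n)\quad\text{a.e.}
\end{equation}
Uniformly in $n$, they are locally bounded away from zero and tend to $\lambda/c$ as $x\downarrow0$.
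\end{lemma}

\begin{proof}
For Borel $\vartheta:(0,\infty)\to\U_n$ and locally bounded Borel $f$ on $[0,\infty)$, let
\[
S_\vartheta f(x)=\int_0^xk_\vartheta(y)f(y)\exp\Big(-\int_y^xk_\vartheta d_\vartheta\Big)dy,\qquad x>0.
\]
By \eqref{kd} and $\int_0^xk_\vartheta=\infty$,
\begin{equation}\label{Sb}
|S_\vartheta f(x)|\le\frac2c\,e^{\beta x}\sup_{[0,x]}|f|,\qquad S_\vartheta d_\vartheta=1 .
\end{equation}
For $f\ge0$ consider the equation $w'=\min_{\U_n}k_\theta(f-d_\theta w)$. It is Lipschitz in $w$ on compact subsets of $(0,\infty)$. By variation of constants, its solution on $[\eps,\infty)$ with $w(\eps)=0$ is at most $S_\vartheta(f\one_{(\eps,\infty)})$ for each $\vartheta$, with equality for a minimizing selector. As $\eps\downarrow0$, these solutions increase to a solution $S_nf$ that is bounded near $0$. Variation of constants now gives $S_nf=\min_\vartheta S_\vartheta f$.

The map $w\mapsto S_nM[w]$ preserves order, and by \eqref{M} and \eqref{Sb},
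\[
|S_nM[w]-S_nM[\tilde w]|(x)\le\frac{2\lambda}c\,e^{\beta x}\int_0^x|w-\tilde w| .
\]
Hence Picard iteration from $0$ converges locally uniformly to a fixed point $v_n\ge0$, which solves \eqref{vn}. Since $S_{n+1}\le S_n$, we have $v_{n+1}\le v_n$. As $x\downarrow0$, $M_n/d_\theta\to\lambda/c$ uniformly in $n$ and $\theta$. The identity in \eqref{Sb} then gives the limit at $0$, and we put $v_n(0)=\lambda/c$.

Let $\hat v=\lim v_n$ and $M=M[\hat v]\le M_n$. The same identity yields
\[
\hat v(x)\ge\inf_{[0,x]}M\big/d_a(x).
\]
The function $M$ is l.s.c., and $M(0)=\lambda$. If it had a first zero $x_0$, then $\hat v>0$ on $(0,x_0)$, and \eqref{M} would give $M(x_0)>0$. So $M$ and $\hat v$ are locally bounded away from zero.
\end{proof}

\begin{lemma}\label{exist}
There is a solution on $[0,\infty)$. For each finite $K$ it satisfies, with a constant $C_K$,
\begin{equation}\label{key}
I(x')^2\le I(x)^2+C_K(x'-x),\qquad0<x<x'<K .
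\end{equation}
\end{lemma}

\begin{proof}
Taking $\theta=a$ in \eqref{vn} gives $v_n'\le k_aM_1$. Thus $\hat v$ has a right-continuous modification $v$, which differs from $\hat v$ on a countable set and satisfies (a).

For fixed $\theta\in(0,a]$, passing to the limit in \eqref{vn} gives $dv\le k_\theta(M-d_\theta v)dx$. Hence, for a.e.\ $x$, the derivative $v'(x)$ is finite and
\[
I\ge m\theta xv+\tfrac12\sigma^2\theta^2x^2v'\qquad\text{for all rational }\theta\in(0,a].
\]
The right side is positive for small $\theta$. So $I>0$ a.e., and $I\ge0$ everywhere by right-continuity.

Let $I_n=M_n-pv_n$. Where $I_n>0$, minimizing over all real $\theta\neq0$ shows that $v_n'\ge-m^2v_n^2/(2\sigma^2I_n)$. By \eqref{dM}, $dI_n\le(\lambda v_n-pv_n')dx$. On subintervals of $(0,K)$ where $I_n>0$ we therefore have
\[
d(I_n^2)\le\big(2\lambda v_nI_n+pm^2v_n^2/\sigma^2\big)dx\le C_K\,dx,
\]
with $C_K$ independent of $n$. By the barrier principle, $I_n^+$ satisfies \eqref{key}. Letting $n\to\infty$ and using right-continuity, so does $I$.

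Now let $I(x_0)>0$ and $K>x_0$. Choose a small $h>0$ such that at $x_0+h$ we have $v=\hat v$ and $I^2>4C_Kh$. For large $n$, the bound just proved gives $(I_n^+)^2>2C_Kh$ on all of $J=[x_0-h,x_0+h]$. Thus $\phi_n=2I_n/(mxv_n)$ is bounded and bounded away from zero on $J$, and the corresponding minimizer in \eqref{g} lies in $\U_n$ for large $n$. So $v_n'=mv_ng(\phi_n)/(\sigma^2x)$ a.e.\ on $J$. By bounded convergence, inside $J$ the function $v$ is Lipschitz, $I$ is positive, and \eqref{ode} holds. This proves (b) and (c).
\end{proof}

\begin{lemma}\label{uniq}
There is only one solution on any interval $[0,K)$.
\end{lemma}

\begin{proof}
Let $v$ and $w$ be the derivatives of two solutions, and put $z=v-w$. Fix $x_1<K$ and let $\Delta=\lambda\int_0^{x_1}|z|$, so that $|M[v]-M[w]|\le\Delta$ on $[0,x_1]$. Let $x_0$ be the last point of $\Sigma_w\cup\{0\}$ in $[0,x_1]$. Then $z(x_0)\le\Delta/c$, because $pv\le M[v]$ and $pw=M[w]$ at $x_0$.

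On $(x_0,x_1]$ let $\theta$ be the minimizer for $w$. Where $z>2\Delta/c$, \eqref{ode} and \eqref{kd} give
\[
dz\le k_\theta(\Delta-d_\theta z)dx\le\big[k_\theta(\Delta-\tfrac c2z)+\beta z\big]dx\le\beta z\,dx .
\]
The barrier principle for $e^{-\beta x}z-2\Delta/c$ yields $z(x_1)\le(2\lambda/c)e^{\beta x_1}\int_0^{x_1}|z|$. By symmetry and Gronwall's lemma, $z=0$.
\end{proof}

\begin{theorem}\label{main}
For every claim distribution, the HJB equation has a unique solution $V$ on $[0,\infty)$ in the sense of Definition \ref{def}. For $y>0$:
\begin{itemize}
\item[(i)] $v(y)=\min\{v(y-),M(y)/p(y)\}$, and $v$ is continuous at $y$ if $F$ is.
\item[(ii)] $v$ is differentiable at $y$ if and only if $y\notin\Sigma$ and $y$ is not an atom of $F$.
\item[(iii)] If $y\in\Sigma$, then
\[
D(y)\ge\frac{2mM(y)}{\lambda\sigma\sqrt{p(y)}}>\frac{2m\bar F(y)}{\sigma\sqrt{p(y)}} .
\]
\end{itemize}
Consequently, \eqref{C} implies that $\Sigma=\emptyset$ and $V\in C^2(0,\infty)$. In all cases $\dist(\cdot,\Sigma)^{-1/2}$ is locally integrable on $(0,\infty)$, and $\mathcal H^{1/2}(\Sigma)=0$.
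\end{theorem}

\begin{proof}
Existence and uniqueness are Lemmas \ref{exist} and \ref{uniq}. Note that \eqref{ode} reads
\begin{equation}\label{small}
v'=-\frac{m^2v^2}{2\sigma^2I}\qquad\text{where }0<\phi\le a .
\end{equation}

(i) The value $v(y)$ is at most each of the two terms. It equals the first on $O$ and the second on $\Sigma$. If $F$ is continuous at $y$, then $I(y-)\ge0$ gives $v(y-)\le M(y)/p(y)$.

(ii) If $y\in\Sigma$, then \eqref{key} and \eqref{small} give $dv\le-C(x-y)^{-1/2}dx$ just to the right of $y$, with $C>0$. So the right derivative of $v$ is $-\infty$. If $y\in O$, the one-sided derivatives are given by \eqref{ode} with $\phi(y\pm)$. They agree exactly when $F$ is continuous at $y$.

(iii) At an atom $D(y)=\infty$. Otherwise $v$ and $I$ are continuous at $y$, so $\phi<a$ near $y$. Let $Q=p(y)m^2v(y)^2/(2\sigma^2)$. Integrating $dI=dM-p\,dv-rv\,dx$ over $(y-h,y]$ and using \eqref{dM} and \eqref{small}, we get
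\[
\lambda\big(F(y)-F(y-h)\big)\ge I(y-h)+(Q-o(1))\int_0^h\frac{dt}{I(y-t)}-Ch .
\]
Let $\alpha=\limsup_{h\downarrow0}I(y-h)/\sqrt h$. If $\alpha$ is $0$ or $\infty$, then $D(y)=\infty$. Otherwise
\[
\lambda D(y)\ge\alpha+2Q/\alpha\ge2\sqrt{2Q}.
\]
Since $p(y)v(y)=M(y)>\lambda\bar F(y)$, this is (iii). Under \eqref{C}, $F$ is continuous and $\Sigma$ is empty, so the right side of \eqref{ode} is continuous.

Finally, \eqref{small} gives $1/I\le C(1+|v'|)$ a.e.\ on a compact interval $J\subset(0,\infty)$. Hence $1/I$ is integrable on $J$. By \eqref{key}, its integral over a component $(u,w)\subset J$ of $O$ is at least a constant times $\sqrt{w-u}$. These square roots are therefore summable. As $\Sigma$ is null, $\dist(\cdot,\Sigma)^{-1/2}$ is integrable on $J$. It follows that $\{x\in J:\dist(x,\Sigma)\le h\}$ has measure $o(\sqrt h)$. So $\Sigma\cap J$ is covered by $o(h^{-1/2})$ intervals of length $h$.
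\end{proof}

The next theorem, proved in Appendix 1, shows that these conclusions are sharp.

\begin{theorem}\label{sharp}
Fix all parameters except $F$.
\begin{itemize}
\item[(i)] Let $E\subset[1,2]$ be nonempty and compact, with $\int_0^2\dist(x,E)^{-1/2}dx<\infty$. For each small $\eps>0$ there is a claim density with an exponential tail for which $\Sigma=\eps E$. In particular, $\Sigma$ can have Hausdorff dimension $1/2$.
\item[(ii)] For each $\eta>0$ there is a claim density with an exponential tail, lying in $L^q$ for all $1\le q<2$, such that \eqref{C} holds with $2+\eta$ in place of $2$, while $V\notin C^2(0,\infty)$.
\end{itemize}
\end{theorem}

\begin{remark}
With atoms, $V$ need not even be $C^1$. Let $Y\equiv y_0$. By Lemma \ref{uniq}, the solutions for different $y_0$ agree below the smaller one. As $y_0\downarrow0$ we therefore have $v(y_0-)\to\lambda/c$, whereas $M(y_0)=\lambda(V(y_0)-1)\to0$. So $v$ jumps at $y_0$ when $y_0$ is small.
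\end{remark}

The feedback shortsells on the open set $R=\{\phi>\kappa\}$. The last lemma of this section shows that $R$ stays away from the origin.

\begin{lemma}\label{zero}
$\limsup_{x\downarrow0}\phi(x)\le2a$.
\end{lemma}

\begin{proof}
Fix $q>2a$ and let $u=M/v-p-mqx/2=mx(\phi-q)/2$, so that $u(0)=0$. Where $u>0$, \eqref{dM} and \eqref{ode} give $du\le[\lambda-cmg(q)/(\sigma^2x)]dx$. This is negative for small $x$, and the barrier principle gives $u\le0$ near $0$.
\end{proof}

\section{A Verification Theorem}
We use the following facts on the local times of a continuous semimartingale $Z$ with finite variation part $A$ \cite[Ch.~VI]{RY}. They are right-continuous with left limits in the space variable, and
\[
\int_0^tf(Z)\,d\langle Z\rangle=\int f(y)L_t^y\,dy,\qquad L_t^y-L_t^{y-}=2\int_0^t\one_{\{Z=y\}}dA .
\]
If $f$ is a difference of convex functions with right derivative $f'$, the It\^o--Tanaka formula reads
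\[
f(Z_t)=f(Z_0)+\int_0^tf'(Z)\,dZ+\tfrac12\int L_t^{y-}\,df'(y).
\]
It also holds with the left derivative and $L^y$. For the surplus, local times are added over the periods between claims. Let $\tau_K$ be the exit time of $X$ from $[0,K)$.

\begin{lemma}\label{occ}
For each $K$ there is a constant $C$ such that, for every weak policy, every $x\in[0,K)$ and every Borel set $A\subset[0,K]$,
\[
E\tau_K\le C,\qquad E\int_0^{\tau_K}\theta_t^2X_t^2\one_A(X_t)\,dt\le C|A| .
\]
\end{lemma}

\begin{proof}
Apply the generator of \eqref{dyn} to the bounded function $\exp(-\gamma\max(x,-1))$. On $[0,K]$ the result is at least
\[
e^{-\gamma x}\big[\lambda(Ee^{\gamma\min(Y,1)}-1)-\gamma d_a(K)\big],
\]
which exceeds a positive constant if $\gamma$ is large. Dynkin's formula gives the first bound. For the second, apply it to the $C^1$ function $w$ that vanishes on $(-\infty,0]$ and has $w''=\one_A$. On $[0,K]$ we have $0\le w'\le|A|$ and $0\le w\le K|A|$.
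\end{proof}

Define the loss rate $\ell(x,\theta)=-\mathcal L^\theta V(x)\ge0$ for $x\in O$, and $\ell=0$ elsewhere. Put
\[
\Lambda_t=\int_0^{t\wedge\tau}\ell(X_s,\theta_s)\,ds-\frac12\int_\Sigma L^{y-}_{t\wedge\tau}\,dv(y).
\]
This process is nondecreasing, because $dv\le0$ on $\Sigma$.

\begin{lemma}\label{ito}
For every weak policy and $K>x$, the process $V(X_t)+\Lambda_t$ stopped at $\tau_K$ is a martingale, and
\begin{equation}\label{id}
V(K)\,P(X_{\tau_K}=K)=V(x)-E\Lambda_{\tau_K}.
\end{equation}
\end{lemma}

\begin{proof}
Between claims, $X$ solves a linear equation with positive input $c$. Before ruin it is thus positive, except possibly at the first instant of a period. Apply the It\^o--Tanaka formula on each period. If the period starts at $0$, begin slightly later and pass to the limit, using that $v$ is bounded and $\Lambda$ is monotone.

By the occupation formula, the part of $dv$ on $O$ contributes the second order term of $\mathcal L^\theta V$. Since $\Sigma$ is null, the same formula shows that $\theta_t=0$ for a.e.\ $t$ with $X_t\in\Sigma$. At those times $d_\theta v-M=-I=0$. Compensating the jumps now gives the martingale property, as the stochastic integrands are bounded. Letting $t\to\infty$ gives \eqref{id}.
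\end{proof}

Next we realize the long part of the feedback. Let $s(x)=\sigma x\min(\phi(x),a)$ for $x>0$, let $s(x)=0$ for $x\le0$, and put $\Sigma_0=\Sigma\cup\{0\}$.

\begin{lemma}\label{sde}
\begin{itemize}
\item[(i)] Suppose that $Z\ge0$ and $dZ=h_t\,dt+\varsigma_t\,dB$, where $|\varsigma_t|\le Cs(Z_t)$, and $h_t\ge0$ whenever $Z_t\in\Sigma_0$. Then a.s.\ $L^y(Z)=L^{y-}(Z)=0$ for all $y\in\Sigma_0$.
\item[(ii)] For a Brownian motion $W$ and $x\ge0$, the equation
\begin{equation}\label{long}
dZ=p(Z^+)\,dt+s(Z)\,dW,\qquad Z_0=x,
\end{equation}
has a pathwise unique strong solution. It is nonnegative and depends measurably on $(x,W)$.
\end{itemize}
\end{lemma}

The proof is in Appendix 2. By Girsanov's theorem we may take $W_t=B_t+mt/\sigma$. Restarting at each claim, we see that the feedback $\min(\phi(X_{t-}),a)$ defines a policy in $\Pi$.

\begin{theorem}\label{ver}
For every claim distribution, $\delta(x)=V(x)/V(\infty)$, where $1/\infty=0$. Moreover, $V(\infty)<\infty$ if and only if $E\log(1+Y)<\infty$. The supremum over weak policies also equals $\delta(x)$, and it is attained by a weak policy with $\theta_t=\theta^*(X_{t-})$.
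\end{theorem}

\begin{proof}
\emph{Upper bound.} Each $\tau_K$ is finite and paths are locally bounded. So the events $\{X_{\tau_K}=K\}$ decrease a.s.\ to $\{\tau=\infty\}$. By \eqref{id}, every weak policy satisfies $\delta^\pi(x)\le V(x)/V(\infty)$, with equality if $\Lambda\equiv0$. When $V(\infty)<\infty$, we get more precisely
\begin{equation}\label{gap}
V(\infty)\,\delta^\pi(x)=V(x)-E\Lambda_\infty .
\end{equation}

\emph{The weak optimal policy.} Let $w=-b/a$ on $R$ and $w=1$ elsewhere, so that $\sigma x\theta^*=ws$. Change time in \eqref{long} by the inverse of $\int_0^\cdot w(Z)^{-2}dt$. This gives a solution of $dX=w^2p\,dt+ws\,dB'$ for a Brownian motion $B'$. The function
\[
\frac m\sigma+\one_R\,\frac{(1-w^2)p}{ws}
\]
is bounded, by Lemma \ref{zero}. Using it as a Girsanov kernel, we obtain a weak solution of $dX=d_{\theta^*}(X)dt+\sigma\theta^*(X)X\,dB$. The law of $(X,B)$ is measurable in the starting point. Restarting at independent claims therefore yields a weak policy. Its loss rate is zero, and its local times vanish on $\Sigma$ by Lemma \ref{sde}(i). Hence $\Lambda\equiv0$.

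\emph{Infinite logarithmic moment.} For $C=c+r+ma$ and any weak policy, the process $e^{-Ct}(1+X_t)\one_{\{t<\tau\}}$ is a nonnegative supermartingale, so it is a.s.\ bounded. The claim times satisfy $T_i/i\to1/\lambda$, and survival requires $Y_i\le X_{T_i-}$ for all $i$. Thus survival forces $\limsup i^{-1}\log Y_i<\infty$. If $E\log(1+Y)=\infty$, this event is null by the Borel--Cantelli lemma. Then all survival probabilities vanish, and the previous step gives $V(\infty)=\infty$.

\emph{Finite logarithmic moment.} Choose $\theta_0\in(0,a]$ with $\gamma=r+m\theta_0-\sigma^2\theta_0^2/2>0$, and let $\mathcal E_t=\exp(\gamma t+\sigma\theta_0B_t)$. Under the constant policy $\theta_0$,
\[
X_t\ge\mathcal E_t\Big(x-\sum_{i\ge1}Y_i/\mathcal E_{T_i}\Big).
\]
The series converges a.s., since $i^{-1}\log^+Y_i\to0$. So $\delta^{\theta_0}(K)\to1$ as $K\to\infty$, and the upper bound shows that $V(\infty)<\infty$.

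It remains to approach this bound within $\Pi$. Fix $K>x$ and a compact $\Gamma\subset R\cap(0,K)$ with $|R\cap(0,K)\setminus\Gamma|<\eps$. Use the feedback $\min(\phi,a)$ until $X$ enters $\Gamma$, then use $-b$ until $X$ leaves $R$, and repeat. As $\Gamma$ is at a positive distance from the complement of $R$, there are finitely many changes in finite time. So this policy is in $\Pi$.

Its local times vanish on $\Sigma$ by Lemma \ref{sde}(i). Its loss rate vanishes unless $\theta_t=a$ and $X_t\in R\setminus\Gamma$. In that case, before $\tau_K$, the loss rate is bounded and $X_t$ is bounded away from zero. Lemma \ref{occ} gives $E\Lambda_{\tau_K}\le C\eps$, with $C$ independent of $\Gamma$. Switching to $\theta_0$ at $\tau_K$, we obtain from \eqref{id}
\[
\delta(x)\ge\frac{V(x)-C\eps}{V(K)}\,\delta^{\theta_0}(K).
\]
Let $\eps\to0$ and then $K\to\infty$.
\end{proof}

\section{Existence and Nonexistence of an Optimal Policy}
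In this section $E\log(1+Y)<\infty$. By \eqref{gap}, an optimal policy has $\Lambda\equiv0$, and then $V(X_{t\wedge\tau})$ is a bounded martingale.

\begin{lemma}\label{hit}
Under an optimal policy, every level $y>0$ is hit before ruin with positive probability.
\end{lemma}

\begin{proof}
Call $z>0$ accessible if each of its neighborhoods is visited before ruin with positive probability. Every $z>x$ is accessible, because $\delta(x)>0$. Fix $y_0>0$ in the support of $F$. If $z>y_0$ is accessible, right-continuity shows that the expected time spent in each neighborhood of $z$ is positive. With positive probability a claim close to $y_0$ arrives during that time, so $z-y_0$ is accessible. Hence all levels are accessible, and $P(t<\tau,\ X_t<y)>0$ for some $t$. On this event $V(X_t)\ge1$. By the martingale property, the next exit from $[0,y)$ is through $y$ with positive probability.
\end{proof}

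The next lemma is proved in Appendix 3.

\begin{lemma}\label{tanaka}
Let $\varsigma$ be a function on $[-\eta,\eta]$ with $0<s_0\le|\varsigma|\le s_1$. Suppose that it is $C^1$ with bounded derivative on each side of $0$, and has opposite signs on the two sides. Let $\{\mathcal G_t\}$ be the augmented filtration generated by a Brownian motion $B$ and an independent $\sigma$-field $\mathcal G_0$. Then no adapted process satisfies $Z_0=0$ and $dZ=\varsigma(Z)dB$ up to its exit from $(-\eta,\eta)$.
\end{lemma}

\begin{lemma}\label{cross}
Suppose that $\phi$ is continuous at some $y>0$, that $\phi<\kappa$ on an interval $(y-\eta,y)$, and that $\phi>\kappa$ on $(y,y+\eta)$. Then no policy in $\Pi$ is optimal, for any $x\ge0$.
\end{lemma}

\begin{proof}
Shrink $\eta$ so that $\eta<y$ and $\phi>a$ on $J=(y-\eta,y+\eta)$. Suppose $\pi\in\Pi$ is optimal, and let $T$ be the hitting time of $y$. By Lemma \ref{hit} we may condition on $\{T<\tau\}$. Let $\{\mathcal G_t\}$ be generated by $\mathcal F_T$ and $\bar B_t=B_{T+t}-B_T$.

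The policy is a nonanticipating functional of $B$ and the claims. Evaluate it with all claims after $T$ deleted. This gives a $\mathcal G$-predictable process $\bar\theta$ and a continuous $\mathcal G$-adapted surplus $\bar X$ with $\bar X_0=y$. They agree with $\theta_{T+\cdot}$ and $X_{T+\cdot}$ until the next claim, whose waiting time is exponential and independent of $\mathcal G_\infty$. Since $\Lambda\equiv0$,
\[
E\int_0^\infty e^{-\lambda t}\,\ell(\bar X_t,\bar\theta_t)\,dt=0 .
\]
So until $\bar X$ leaves $J$, the value $\bar\theta_t$ is for a.e.\ $t$ a minimizer in \eqref{ode}. In particular $\bar\theta_t\in\{a,-b\}$, so $\bar X$ spends zero time at $y$. Therefore $\bar\theta_t=\theta^*(\bar X_t)$ a.e.

Define $S$ on $J$ by $S(y)=0$ and $S'(x)=\exp(-\int_y^xk_{\theta^*}d_{\theta^*})$. Then $Z=S(\bar X)$ satisfies $dZ=\varsigma(Z)d\bar B$, where $\varsigma(S(x))=\sigma x\theta^*(x)S'(x)$. As $\theta^*=a$ to the left of $y$ and $\theta^*=-b$ to the right, this contradicts Lemma \ref{tanaka}.
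\end{proof}

Now fix everything except $b$, and indicate the dependence on $b$ by a subscript. Using the problem without shortselling, define
\[
\Phi=\sup_{x>0}\phi_0(x),\qquad
b^*=\begin{cases}\infty,&\Phi\le2a,\\ a\Phi/(\Phi-2a),&2a<\Phi<\infty,\\ a,&\Phi=\infty.\end{cases}
\]
Thus $b\le b^*$ if and only if $\Phi\le\kappa(b)$.

\begin{theorem}\label{attain}
Assume $E\log(1+Y)<\infty$.
\begin{itemize}
\item[(i)] If $b\le b^*$, then $\delta_b=\delta_0$, and the feedback $\min(\phi_0,a)$ is an optimal policy in $\Pi$.
\item[(ii)] If $b>b^*$, then $R\neq\emptyset$ and $\delta_b(x)>\delta_0(x)$ for all $x\ge0$.
\item[(iii)] For Lebesgue-almost every $b>b^*$, no policy in $\Pi$ is optimal, for any $x\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
The functions $g_b$ and $g_0$ agree on $(0,\kappa]$. If $b\le b^*$, Lemma \ref{uniq} therefore gives $V_b=V_0$. The stated feedback lies in $\Pi$ and has $\Lambda\equiv0$, by Lemma \ref{sde}. This proves (i).

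Conversely, $R=\emptyset$ implies $V_b=V_0$ and hence $b\le b^*$. So for $b>b^*$ the open set $R$ is nonempty. By Lemma \ref{hit}, an optimal policy spends positive expected time in $R$, and there it must use $-b$. The policy attaining $\delta_0(x)$ is thus not optimal, which proves (ii).

For $q\in(2a,\Phi)$ let $y(q)=\inf\{x:\phi_0(x)>q\}$, which is positive by Lemma \ref{zero}. Since $\phi_0$ is right-continuous and l.s.c., it is continuous at $y(q)$ with value $q$. On a compact interval $J\subset\{\phi_0>0\}$, the function $\phi_0(x)-Cx$ is nonincreasing for some $C$, by \eqref{dM}. Hence $\phi_0$ is differentiable a.e.\ on $J$. Its restriction to the points $y(q)\in J$ is increasing, so it is Lipschitz and maps null sets to null sets. The image of $\{\phi_0'=0\}$ is also null. It follows that $\phi_0'(y(q))$ exists and is positive for a.e.\ $q$.

The map $b\mapsto\kappa(b)$ is a diffeomorphism of $(b^*,\infty)$ onto $(2a,\Phi)$. So for a.e.\ $b>b^*$ we have $\phi_0'(y)>0$ at $y=y(\kappa(b))$. By Lemma \ref{uniq} and Theorem \ref{main}(i), $v_b=v_0$ on $[0,y]$. By \eqref{ode}, their right derivatives at $y$ agree as well. Hence $v_b-v_0$, $M_b-M_0$ and $\phi_b-\phi_0$ are all $o(|x-y|)$ as $x\to y$. Thus $\phi_b(y)=\kappa$ and $\phi_b'(y)>0$, and Lemma \ref{cross} gives (iii).
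\end{proof}

\section{Analysis of Exponential Claims and an Example}
Let $\bar F(x)=e^{-\nu x}$. Then $V$ is classical, $\phi>0$, and $M'=\lambda v-\nu M$. The ratio $u=M/v=p+mx\phi/2$ satisfies
\begin{equation}\label{ric}
u'=\lambda-u\Big(\nu+\frac{m\,g(\phi)}{\sigma^2x}\Big),\qquad u(0)=c .
\end{equation}

\begin{theorem}\label{expo}
For exponential claims, $b^*<\infty$ if and only if $\lambda>r+ma+\nu c$.
\begin{itemize}
\item[(i)] If $b\le b^*$, there is $x_3\in(0,\infty)$ such that $\theta^*=a$ on $(0,x_3]$ and $0<\theta^*<a$ on $(x_3,\infty)$.
\item[(ii)] If $b>b^*$, there are $0<x_1<x_2<x_3<\infty$ such that $\theta^*=a$ on $(0,x_1]\cup[x_2,x_3]$, $\theta^*=-b$ on $(x_1,x_2)$, and $0<\theta^*<a$ on $(x_3,\infty)$. For every such $b$ and every $x\ge0$, no policy in $\Pi$ is optimal.
\end{itemize}
\end{theorem}

\begin{proof}
First take $b=0$ and put $\rho=r+ma$. If $\lambda\le\rho+\nu c$, then $u'\le\rho$ wherever $\phi>2a$. The barrier principle gives $u\le c+\rho x$, that is, $\Phi\le2a$. Conversely, if $\Phi\le2a$, then $u\le c+\rho x$ and $u'\ge\lambda-\nu u$. Letting $x\downarrow0$ gives $\lambda-\nu c\le\rho$.

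Now let $b$ be arbitrary. For a level $q>0$ put $\rho=r+mq/2$ and $w=u-c-\rho x=mx(\phi-q)/2$. Since $g$ is locally Lipschitz, \eqref{ric} takes the form $w'=Q_q(x)/x+h(x)w$, where $h$ is locally bounded on $(0,\infty)$ and
\[
Q_q(x)=(\lambda-\rho)x-(c+\rho x)\big(\nu x+mg(q)/\sigma^2\big).
\]
So $\tilde w=w\exp(-\int_1^xh)$ has the sign of $\phi-q$, and its derivative has the sign of the strictly concave quadratic $Q_q$.

Take $q=a$. Then $Q_a(0)>0$, so $\tilde w$ increases strictly up to a point $\xi$ and decreases strictly afterwards. If $\phi\le a$ somewhere in $(0,\xi]$, then $\phi<a$ near $0$. There $v'/v\le-m/(\sigma^2ax)$, which is impossible since $v(0+)$ is finite. Nor can $\phi\ge a$ hold everywhere: then $u\to\infty$, while \eqref{ric} gives $u'\le\lambda-\nu u/2$ for large $x$. Hence there is $x_3$ with $\phi>a$ before $x_3$ and $\phi<a$ after it. This proves (i).

For $b>b^*$ take $q=\kappa$, so that $Q_\kappa(0)<0$. The function $\tilde w$ is negative near $0$ by Lemma \ref{zero}, positive on $R\ne\emptyset$, and negative from $x_3$ on. So $Q_\kappa$ has two positive roots, and $\tilde w$ first decreases, then increases, then decreases. It therefore has exactly two zeros $x_1<x_2$ and changes sign at each. Lemma \ref{cross} applies at $x_1$.
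\end{proof}

The inequality $\lambda>r+ma+\nu c$ is condition (5.1) of \cite{BHLT}, which is thus also necessary for shortselling.

\begin{example}
Example 5.1 of \cite{BHLT} has $\nu=1$, $\lambda=0.09$, $c=\mu=0.02$, $r=0.015$, $\sigma=0.1$, $a=1$ and $b=20$. Here $\kappa=40/19$ and $mg(\kappa)/\sigma^2=1/19$. Suppose that $\phi\le\kappa$ on $[\frac12,1]$. On that interval $u<0.0403$, and \eqref{ric} gives $u'>0.09-0.0403\cdot21/19>0.045$. Since $u(\frac12)\ge p(\frac12)=0.0275$, we get $u(1)>0.05$, a contradiction. So $b>b^*$, and this example has no optimal policy in $\Pi$.
\end{example}

\section{Economic Interpretation}
At a level in $\Sigma$ the insurer holds no stock. By Theorem \ref{main}(iii), such a level lies at the upper end of a heavy concentration of claim sizes. A small market loss would turn many payable claims into fatal ones, and the insurer gives up the excess return to avoid it. Condition \eqref{C} says that this cannot happen while the concentration is small relative to the Sharpe ratio of the stock.

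At a level where the feedback changes from long to short, exact optimality requires infinitely many reversals of the position. The history of prices and claims does not determine on which side of the level the surplus should leave it. The proof of Theorem \ref{ver} gives a remedy: open the short position slightly inside the shortselling region, and close it only at the boundary. The loss in survival probability can be made as small as desired, but in the cases of Theorems \ref{attain}(iii) and \ref{expo}(ii) no policy in $\Pi$ removes it.

\section*{Appendix 1. Proof of Theorem \ref{sharp}}
We prescribe $\phi$ and solve for $F$. For (i) let $\gamma^2=2c/\sigma^2$. For (ii) let $E=\{2\}$ and $\gamma^2=4p(2\eps)/\sigma^2$. On $[0,2\eps]$ put
\[
A(x)=\min\Big\{ax\big(2-\min(1,x/\eps)\big),\ \gamma\sqrt{\dist(x,\eps E)}\Big\}.
\]
By the assumption on $E$, this set is null and $A$ is absolutely continuous. Define
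\[
z=\frac{m\,g(A/x)}{\sigma^2x},\qquad v=\frac\lambda c\exp\int_0^xz,\qquad\tilde M=v\,(p+mA/2).
\]
From \eqref{g} and $g(\phi)\ge-1/\phi$ we get, a.e.,
\[
\frac1{2a\eps}\le-\frac{\sigma^2}m\,z\le\frac1{a\eps}+\frac1{\gamma\sqrt{\dist(x,\eps E)}} .
\]
Hence $c_0\le v\le\lambda/c$, with $c_0>0$ independent of $\eps\le1$.

We have $A'\le2a$ a.e., except where the second term in $A$ is active and increasing. That can occur only in case (i) with $x>\eps$. There $A/x\le a$, so $mA'/2=m\gamma^2/(4A)=-cz/2$. Consequently
\begin{equation*}
\tilde M'/v=z(p+mA/2)+r+mA'/2\le cz/2+r+ma ,\tag{A.1}
\end{equation*}
and $-\tilde M'>\lambda^2/c$ a.e.\ when $\eps$ is small.

Since $\|v\|_1=O(\eps)$, the equation $f+v*f=v-\tilde M'/\lambda$ has a solution $f\in L^1(0,2\eps)$. As $\tilde M(0)=\lambda$ and $\tilde M(2\eps)\ge cc_0$, for small $\eps$ it satisfies
\[
\|f\|_1\le\frac{\|v\|_1+1-\tilde M(2\eps)/\lambda}{1-\|v\|_1}<1 .
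\]
Then $|v*f|\le\lambda/c$, and so $f>0$. Extend $f$ to a probability density by a multiple of $e^{-x}$ on $(2\eps,\infty)$.

For this law, \eqref{dM} gives $M[v]=\tilde M$, so that $I=mvA/2$ and $\phi=A/x$. Thus $v$ defines a solution on $[0,2\eps)$. By Lemma \ref{uniq} and continuity, $\Sigma\cap(0,2\eps]=\eps E$. By Theorem \ref{main}(iii), $\Sigma$ has no other points.

For dimension $1/2$, let $E$ be the symmetric Cantor set whose $2^n$ intervals of generation $n$ have length $l_n=4^{-n}(n+1)^{-3}$. It has dimension $\lim n\log2/\log(1/l_n)=1/2$, and it meets the hypothesis because $\sum2^n\sqrt{l_n}<\infty$.

In case (ii) let $y=2\eps$. The density is bounded away from any neighborhood of $y$, so $D$ vanishes except at $y$. As $x\uparrow y$, the equality in (A.1) gives
\[
\lambda f(x)\sim-\tilde M'(x)\sim v(y)\Big(\frac{mp(y)}{\sigma^2\gamma}+\frac{m\gamma}4\Big)\frac1{\sqrt{y-x}}
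=\frac{mM(y)}{\sigma\sqrt{p(y)}}\,\frac1{\sqrt{y-x}} .
\]
So $f\in L^q$ for $1\le q<2$, and $D(y)=2mM(y)/(\lambda\sigma\sqrt{p(y)})$. Finally, $M(y)\ge cc_0$ and $M(y)-\lambda\bar F(y)=O(\eps)$. Hence $M(y)/(\lambda\bar F(y))\to1$ as $\eps\to0$, which proves (ii). \qed

\section*{Appendix 2. Proof of Lemma \ref{sde}}
(i) The occupation formula gives $\int_OL_t^z\,s(z)^{-2}dz\le C^2t$. For $y\in\Sigma_0$ we have $s(z)^2\le C'(z-y)$ just to the right of $y$. This is clear for $y=0$ and follows from \eqref{key} otherwise. Right-continuity of local time forces $L_t^y=0$. Then $L_t^{y-}=-2\int_0^t\one_{\{Z=y\}}h_u\,du\le0$, so $L_t^{y-}=0$ as well.

(ii) Solutions are nonnegative, because on $(-\infty,0]$ the drift is positive and there is no noise. By the Yamada--Watanabe theorem in the form of \cite[Theorem 21.14]{K}, weak existence and pathwise uniqueness for each starting point give a strong solution that is measurable in $(x,W)$. We verify these two properties.

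\emph{Weak existence.} The function $s$ is l.s.c., has linear growth, and has one-sided limits everywhere. Its set $\mathcal D$ of discontinuities is thus countable. Take Lipschitz functions $0\le s_n\uparrow s$, and let $Z^n$ be the corresponding solutions. The pairs $(Z^n,\langle Z^n\rangle)$ are tight, with moments bounded on finite time intervals. By Skorokhod's representation we may assume that a subsequence converges a.s.\ to a pair $(Z,Q)$. Then $Z-\int p(Z^+)dt$ is a continuous martingale with bracket $Q=\int\alpha_t\,dt$. By Fatou's lemma, $\alpha_t\ge s(Z_t)^2$ a.e., with equality where $Z_t\notin\mathcal D$. By the occupation formula, $\alpha_t=0$ for a.e.\ $t$ with $Z_t\in\mathcal D$, so equality holds there too. Martingale representation gives a weak solution.

\emph{An identity.} Let $Z\ge0$ be a continuous semimartingale whose two one-sided local times vanish on $\Sigma_0$. We claim that
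\begin{equation*}
\int_0^t\one_{\Sigma_0}(Z)\,dZ=0 .\tag{A.2}
\end{equation*}
For $u\le w$ in $\Sigma_0$, Tanaka's formula gives $|\int_0^t\one_{[u,w]}(Z)dZ|\le w-u$. The compact null set $\Sigma_0\cap[0,K]$ is a decreasing intersection of finite disjoint unions of such intervals, with total length tending to zero. Dominated convergence for stochastic integrals proves (A.2). In particular, by (i), a solution of \eqref{long} spends zero time in $\Sigma_0$.

\emph{Pathwise uniqueness.} Let $Z^1,Z^2$ be solutions with the same $W$ and $x$. Put $L=L^0(Z^1-Z^2)$ and $Z=\min(Z^1,Z^2)$. Tanaka's formula gives
\[
dZ=p(Z)\,dt+s(Z)\,dW-\tfrac12\,dL .
\]
By the occupation formula, $L^y(Z)\le L^y(Z^1)+L^y(Z^2)$ for a.e.\ $y$, and hence for all one-sided limits. So (A.2) applies to $Z$. As $Z$ spends zero time in $\Sigma_0$, it shows that $dL$ does not charge $\{Z\in\Sigma_0\}$.

Nakao's theorem \cite{N} gives pathwise uniqueness when the drift is bounded and Borel, and the diffusion coefficient is bounded, bounded below by a positive constant, and locally of bounded variation. These conditions hold locally in $O$. Hence, if $Z^1$ and $Z^2$ meet in $O$ at a stopping time, they agree until they reach $\Sigma_0$. Apply this to the first meeting time after a rational $t$. It follows that $L$ is constant from $t$ until $Z$ next visits $\Sigma_0$. So $dL$ does not charge $\{Z\in O\}$ either, and $L=0$. Therefore $E(Z^1_t-Z^2_t)^+\le r\int_0^tE(Z^1_u-Z^2_u)^+du$. Gronwall's lemma and symmetry give $Z^1=Z^2$. \qed

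\section*{Appendix 3. Proof of Lemma \ref{tanaka}}
Replacing $(\varsigma,B)$ by $(-\varsigma,-B)$ if necessary, assume that $z\varsigma(z)>0$ for $z\ne0$. Let $|\varsigma'|\le2C_1$, shrink $\eta$ so that $C_1\eta/s_0^2\le1/(2s_1)$, and put $c_0=s_0/(2s_1)$.

\emph{Step 1: the same noise can lead to either side.} For $0<\eps<\eta$, let $Z^\pm$ be the strong solutions started at $\pm\eps$, driven by the same $B$, and stopped when their modulus reaches $0$ or $\eta$. Let $G_\eps$ be the set of Brownian paths for which neither is stopped at $0$. We claim that
\begin{equation*}
P(G_\eps)\ge c_0\,\eps/\eta .\tag{A.3}
\end{equation*}
Let $\zeta$ be the earlier of the two stopping times, so that $E\zeta\le\eps\eta/s_0^2$. The function $H(z)=\int_0^zdw/\varsigma(w)$ satisfies $|z|/s_1\le H(z)\le|z|/s_0$. Up to time $\zeta$, It\^o's formula gives $dH(Z^\pm)=dB-\frac12\varsigma'(Z^\pm)dt$. Therefore
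\[
\min(|Z_\zeta^+|,|Z_\zeta^-|)\ge s_0\big(\eps/s_1+B_\zeta-C_1\zeta\big),
\]
and the right side has expectation at least $c_0\eps$. At time $\zeta$ one process has stopped and the other is a martingale. So the conditional probability of $G_\eps$ equals the left side divided by $\eta$. This proves (A.3).

\emph{Step 2: the side of exit is not determined by the noise.} Suppose that $Z$ is an adapted solution, stopped at its exit time $\varrho$. Then $E\varrho<\infty$, and $Z$ spends zero time at $0$. The sign $\xi$ of $Z_\varrho$ is measurable with respect to $\mathcal G_0\vee\sigma(B)$. Hence there is a $[-1,1]$-valued function $\Psi$ of $\omega$ and a path, $\mathcal G_0$-measurable in $\omega$ and continuous in the path for locally uniform convergence, such that
\begin{equation*}
E|\xi-\Psi(B)|<c_0 .\tag{A.4}
\end{equation*}

Let $S_0=0$. Let $T_j$ be the first time after $S_j$ with $|Z|=\eps$, and let $S_{j+1}$ be the first zero of $Z$ after $T_j$. Then $P(S_j<\infty)=(1-\eps/\eta)^j$. Put
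\[
E_j=\{S_j<\infty,\ B_{T_j+\cdot}-B_{T_j}\in G_\eps\}.
\]
On $E_j$, pathwise uniqueness away from $0$ shows that $Z$ exits without returning to $0$. So the events $E_j$ are disjoint, and on $E_j$ the sign $\xi$ equals $\chi_j=\operatorname{sign}Z_{T_j}$. By (A.3),
\[
\sum_{j\ge0}P(E_j)=P(G_\eps)\,\eta/\eps\ge c_0 .
\]

Let $B^{(j)}$ be the path obtained from $B$ by deleting its increments over $[S_j,T_j]$. Given $\mathcal G_{S_j}$, the sign $\chi_j$ is symmetric, since $Z$ is a martingale. The increments of $B$ after $T_j$ are independent of $\mathcal G_{T_j}$. Both $E_j$ and $\Psi(B^{(j)})$ are determined by $\mathcal G_{S_j}$ and these increments. Hence $E[\one_{E_j}\chi_j\Psi(B^{(j)})]=0$. Using $|\xi-\Psi|=1-\xi\Psi$, we obtain
\[
c_0\le\sum_jE\big[\one_{E_j}|\xi-\Psi(B^{(j)})|\big]
\le E|\xi-\Psi(B)|+E\sup_{j:\,S_j<\infty}|\Psi(B^{(j)})-\Psi(B)| .
\]
Each $T_j-S_j$ is at most the time that $Z$ spends in $[-\eps,\eps]$, which tends to $0$ a.s.\ as $\eps\to0$. So $B^{(j)}\to B$ locally uniformly, uniformly in $j$, and the last term tends to $0$. This contradicts (A.4). \qed

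\end{document}
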